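\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\EML}{E_{\mathrm{trc}}^{\mathrm{ML}}}
\newcommand{\EMMI}{E_{\mathrm{trc}}^{\mathrm{MMI}}}
\newcommand{\en}{\mathsf{e}_{n}}

\title{The MMI Decoder is Not Always Optimal for the\\ Typical Random Code or for the Expurgated Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamir and Merhav stated that on every discrete memoryless channel, the maximum mutual information (MMI) decoder attains the maximum likelihood error exponents of the typical random code and of the expurgated code. This statement is false, so it has no proof at full strength. We give a short counterexample with two inputs and four outputs.

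We then prove two parts of the statement that survive, for typical random constant composition codes on channels whose zero--error capacity vanishes. The two decoders have equal exponents at all rates above an explicit threshold $R_*$, and at all positive rates if both alphabets are binary and the composition is uniform. Finally, we show that the failure is generic. For any other nontrivial alphabets, any fixed composition of full support, and almost every channel, the MMI decoder is strictly worse at all but finitely many rates in $(0,R_*)$.
\end{abstract}

\section{Introduction}

For a random codebook $\calC_n$ of rate $R$ and error probability $\Pe(\calC_n)$, the typical random code (TRC) exponent is
\begin{equation}\label{trc}
E_{\mathrm{trc}}(R)=\lim_{n\to\infty}\Exp[\en],\qquad \en=-\tfrac1n\log\Pe(\calC_n).
\end{equation}

Barg and Forney \cite{BF} studied this exponent for the binary symmetric channel. Nazari, Anastasopoulos and Pradhan \cite{NAP} bounded it from both sides for constant composition codes on a discrete memoryless channel (DMC). Merhav \cite{M} gave a single--letter formula for a large family of decoders, and Cocco, Guill\'en i F\`abregas and Font-Segura \cite{CGF} gave a dual--domain lower bound. Under maximum likelihood (ML) decoding, the TRC exponent exceeds the random coding exponent at low rates.

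The maximum mutual information (MMI) decoder of Goppa \cite{G} does not use the channel law. Csisz\'ar and K\"orner showed that it nevertheless attains the random coding exponent \cite{CK}, and they asked when it attains the expurgated exponent \cite{CKg}. Tamir and Merhav \cite[Theorems 1 and 2]{TM} stated that on every DMC it matches ML decoding in both the TRC exponent and the expurgated exponent. The journal version \cite{TMj} makes the same claims for a stochastic variant of the decoder.

Our aim was a simpler proof of the main theorem of \cite{TM}. That aim cannot be met, because the theorem is false. We give instead a short disproof (Theorem \ref{T1}), a proof of the statement in two regimes where it is true (Theorem \ref{T2}), and a proof that at low rates it fails generically, unless both alphabets are binary (Theorem \ref{T3}). The proofs use neither the lemmas of \cite{TM} nor the formula of \cite{M}.

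The closest earlier work we know of is that of Moeini, Dalai and Guill\'en i F\`abregas \cite{MDG}, which we cite from memory. They exhibit a family of DMCs on which the expurgated exponent is not universally attainable, even at rate zero, and on which MMI decoding falls short of it. Theorem \ref{T1} is a result of the same kind, its construction may overlap with theirs, and we claim no priority for it. Our three lemmas and Theorem \ref{T2}(a) are essentially known \cite{BF,NAP,CGF,CK}, and we include proofs for completeness. Theorem \ref{T2}(b) builds on the familiar fact that MMI decoding cannot distinguish a binary word from its complement. We know of no earlier version of Theorem \ref{T3}.

Section 2 fixes the notation, and Section 3 describes the model and the background. Section 4 states the results and locates the error in \cite{TM}. The theorems are proved in Section 5 and the lemmas in the appendices.

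\section{Notation Conventions}

Logarithms are natural, and $[t]_+=\max\{t,0\}$. Expectations and information measures under a distribution $Q$ carry the subscript $Q$. For an input distribution $P$ and channels $V,W$, the mutual information is $I(P,V)$ and the conditional divergence is $D(V\|W|P)$. The joint type of $(\bx,\by)$ is $\hat P_{\bx\by}$, and its mutual information is $\hat I(\bx;\by)$. A distribution of $(X,X')$ or of $(X,X',Y)$ is \emph{symmetric} if exchanging $X$ and $X'$ leaves it unchanged.

We write $a_n\doteq b_n$ if $\frac1n\log(a_n/b_n)\to0$, and ``w.h.p.'' for ``with probability tending to one''. The standard estimates of the number and sizes of type classes \cite[Chapter 2]{CK} are used freely.

\section{Problem Setting and Background}

\subsection{Problem Setting}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$. We call $W$ \emph{positive} if all its entries are. Fix a rate $R>0$, a composition $P$ of full support, and types $P_n\to P$. The codebook consists of $M=\lceil e^{nR}\rceil$ independent words $\bx_0,\dots,\bx_{M-1}$, each uniform on the type class of $P_n$.

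The ML decoder maximizes $W(\by|\bx_m)$, and the MMI decoder maximizes $\hat I(\bx_m;\by)$. Ties may be broken by any rule, and $\Pe$ is averaged over the messages. We define $\EML(R)$ and $\EMMI(R)$ by \eqref{trc} with an upper limit. Wherever we assert the value of either one, the proof shows that the limit exists.

Put
\[
Z(x,x')=\sum_y\sqrt{W(y|x)W(y|x')},\qquad d(x,x')=-\log Z(x,x').
\]
The zero--error capacity vanishes exactly when
\begin{equation}\label{Z}
Z(x,x')>0\quad\text{for all }x,x'.
\end{equation}
Without this condition \eqref{trc} can be degenerate, since one zero--error codebook in the ensemble makes $\Exp[\en]$ infinite. Under \eqref{Z}, any two codewords have a common output, so $\Pe\ge w^n/M$, where $w$ is the least positive entry of $W$. Then $\en$ is uniformly bounded, and bounds on $\en$ that hold w.h.p.\ carry over to \eqref{trc}.

\subsection{Background}

The random coding exponent is
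\begin{equation}\label{Er}
\Er(R)=\min_V\{D(V\|W|P)+[I(P,V)-R]_+\}.
\end{equation}
The only coding theorem we quote is the classical one (\cite[Chapter 10]{CK}; for this ensemble form, see \cite[Fact 1]{NAP}): on every DMC, under both ML and MMI decoding,
\begin{equation}\label{rc}
\Exp[\Pe(\calC_n)]\le e^{-n(\Er(R)-o(1))}.
\end{equation}

Let $\calQ$ be the set of distributions $Q_{XX'}$ with both marginals equal to $P$, and let
\[
\EB(R)=\min_{Q\in\calQ:\ I_Q(X;X')\le2R}\{I_Q(X;X')+\Exp_Q[d]-R\}.
\]
For $Q=Q_{XX'Y}$ with $Q_{XX'}\in\calQ$, define
\begin{align*}
F(Q)&=\Exp_Q\log\frac{Q(X,X',Y)}{P(X)P(X')W(Y|X)}=D(Q_{Y|X}\|W|P)+I_Q(X';X,Y),\\
J(Q)&=D(Q_{Y|X}\|W|P)+[I_Q(X';X,Y)-R]_+.
\end{align*}
Thus $J=F-R$ whenever $I_Q(X;X')\ge R$. Let $B(y|x,x')=\sqrt{W(y|x)W(y|x')}/Z(x,x')$. If $Q$ is supported where $W(y|x)W(y|x')>0$, expanding the logarithm gives
\begin{equation}\label{id}
F(Q)=I_Q(X;X')+\Exp_Q[d]+D(Q_{Y|XX'}\|B|Q_{XX'})+\tfrac12\Exp_Q\log\frac{W(Y|X')}{W(Y|X)}.
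\end{equation}
This covers every symmetric $Q$ with $F(Q)<\infty$, and for these the last term is zero.

Let $Q^s_{XX'}$ minimize $I_Q(X;X')+s\Exp_Q[d]$ over $\calQ$. Here $s$ is any real number if \eqref{Z} holds, and otherwise we only use $s=1$. The minimizer is unique by strict convexity, and therefore symmetric. Put
\[
Q^s=Q^s_{XX'}\times B,\qquad R_*=\tfrac12I_{Q^1}(X;X').
\]
Under \eqref{Z}, all entries of $Q^s_{XX'}$ are positive, because $t\log t$ has slope $-\infty$ at zero. The Hessian of the objective is positive definite there, so $Q^s_{XX'}$ is real--analytic in $(s,d)$ by the implicit function theorem. Also $Q^0_{XX'}=P\times P$. Stationarity under moving mass from $(x,x'),(x',x)$ to $(x,x),(x',x')$ reads
\begin{equation}\label{stat}
Q^s(x,x')\,Q^s(x',x)=Z(x,x')^{2s}\,Q^s(x,x)\,Q^s(x',x').
\end{equation}
In particular, $R_*>0$ unless all rows of $W$ coincide. By Lemma \ref{L3} and Theorem \ref{T2}(a) below, under \eqref{Z} the interval $(0,R_*)$ is exactly where $\EML(R)>\Er(R)$.

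\section{Main Results}

\subsection{A Counterexample}

For $0<p<\frac12$, let $W_p$ have input $x\in\{0,1\}$ and output $(u,v)\in\{0,1\}^2$, with
\[
W_p(u,v|x)=\begin{cases}(1-p)/2,&u=x,\\ p/2,&u\ne x.\end{cases}
\]
This is a binary symmetric channel with an independent fair bit appended to its output. Let $W_p'(u,v|x)=W_p(v,u|x)$.

\begin{theorem}\label{T1}
The following hold for the channel $W_p$.
\begin{enumerate}
\item[(a)] Under MMI decoding, every constant composition code with $M\ge3$ has $\Pe\ge2^{-n}p(1-p)^{n-1}$.
\item[(b)] For uniform $P$,
\[
\EML(R)\ge\EB(R)\ge\Big(\tfrac12-\sqrt R\Big)\log\frac1{2\sqrt{p(1-p)}}-R.
\]
\item[(c)] Every code with $M\ge2$, used with one and the same (possibly stochastic) decoder on $W_p$ and on $W_p'$, has $\Pe\ge\frac12\big(\frac{1-p}2\big)^n$ on at least one of them.
\end{enumerate}
In particular, for $p=10^{-3}$, uniform $P$ and $0<R\le0.04$,
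\[
\EMMI(R)\le\log\frac2{1-p}<0.70<0.78<\EML(R).
\]
\end{theorem}

The reason is that with probability $2^{-n}$ the useless bits spell out a wrong codeword. The ML decoder ignores these bits, while the MMI decoder gives that codeword a perfect score.

Part (a) holds for every constant composition code, so neither expurgation nor a different composition helps. The expurgated exponent under ML decoding is at least $\EB(R)$, and so both theorems of \cite{TM} fail. The stochastic decoder of \cite{TMj} depends on $\by$ only through the values $\hat I(\bx_m;\by)$. It therefore has the same error probability on $W_p$ and $W'_p$, and by (c) it is not optimal either.

The claims also fail when read as identities between the single--letter expressions \cite[eqs.\ (9) and (17)]{TM}, which for these decoders are constrained minima of $F(Q)-R$. For ML decoding, the constraints make the last term of \eqref{id} nonnegative, so both minima are at least $\EB(R)$. For MMI decoding, independent $X,X'$ with $Y=(X,X')$ are feasible and give $F(Q)=\log\frac2{1-p}$.

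The argument of \cite{TM} breaks down in its Appendix C. There, $\sum_y(V'(y|x')/W(y|x'))^{s\mu}$ has to be maximized over $V'$, and the stationary point (C.30) is taken as the maximizer. The argument then lets $s\to\infty$. But for $s\mu>1$ this function is convex, and the stationary point is its minimizer. Appendix D of \cite{TM} reuses the same step.

\subsection{Cases of Optimality}

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(a)] For any DMC and $R>R_*$, under both decoders, $\en\to\Er(R)$ in probability. If \eqref{Z} holds, then $\EMMI(R)=\EML(R)=\Er(R)$ for every positive $R\ge R_*$.
\item[(b)] Let $|\calX|=|\calY|=2$, assume \eqref{Z}, and let $P_n=P$ be uniform, with $n$ even. Then $\EMMI(R)=\EML(R)$ for every $R>0$.
\end{enumerate}
\end{theorem}

In part (b), condition \eqref{Z} excludes only noiseless channels. The channel need not be symmetric.

\subsection{Generic Suboptimality}

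\begin{theorem}\label{T3}
Fix a composition $P$ of full support.
\begin{enumerate}
\item[(a)] Let $W$ be positive, with $\calX=\{0,1\}$, and suppose that $W(y|1)/W(y|0)$ takes at least four values. Then $\EMMI(R)<\EML(R)$ for every $R\in(0,R_*)$.
\item[(b)] Let $|\calX|,|\calY|\ge2$, not both equal to $2$. For Lebesgue--almost every $W$, we have $R_*>0$, and $\EMMI(R)<\EML(R)$ for all but finitely many $R\in(0,R_*)$.
\end{enumerate}
\end{theorem}

For the channels in (a), the MMI decoder is thus optimal for the TRC if and only if $\EML(R)=\Er(R)$, in which case its optimality already follows from \eqref{rc}. Below $R_*$, we do not classify the exceptional channels and rates in (b), nor the case of two binary alphabets with a non--uniform composition.

\section{Proofs of the Theorems}

We use three lemmas, proved in Appendices A, B and C. The counterexample needs only the first. Write $Z(\bx,\bx')=\prod_iZ(x_i,x_i')$. When $\bx$ is sent, the event $W(\by|\bx')\ge W(\by|\bx)$ has probability at most $\sum_{\by}\sqrt{W(\by|\bx)W(\by|\bx')}=Z(\bx,\bx')$.

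\begin{lemma}\label{L1}
Assume \eqref{Z}. Let $\sigma$ be a permutation of $\calX$ that preserves $P_n$, acting on words letter by letter. For every $\epsilon>0$, w.h.p.,
\[
U_\sigma:=\frac1M\sum_{m\ne m'}Z(\bx_m,\sigma\bx_{m'})\le e^{-n(\EB(R)-\epsilon)}.
\]
Since $\Pe\le U_{\mathrm{id}}$ under ML decoding, it follows that $\EML(R)\ge\EB(R)$.
\end{lemma}

\begin{lemma}\label{L2}
Let $Q=Q_{XX'Y}$ satisfy $Q_{XX'}\in\calQ$ and $I_Q(X;X')<2R$, with equality also allowed if \eqref{Z} holds. For every $\epsilon>0$, w.h.p., $\en\le J(Q)+\epsilon$ in each of the following cases:
\begin{enumerate}
\item[(i)] $Q$ is symmetric and the decoder is arbitrary;
\item[(ii)] $W$ is positive, $I_Q(X';Y)>I_Q(X;Y)$, and the decoder is MMI.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Assume \eqref{Z} and $0<R<R_*$. There is $s\in(0,1)$ with $I_{Q^s}(X;X')=2R$, and
\[
\EML(R)=\EB(R)=J(Q^s)>\Er(R).
\]
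\end{lemma}

\subsection{Proof of Theorem \ref{T1}}

(a) If the code has at most two distinct words, then $\Pe\ge1-2/M\ge\frac13$, which suffices. Otherwise no codeword is constant, and for each $m$ there is a codeword $\bx'$ that is neither $\bx=\bx_m$ nor its complement. Then $\bx$ is not a letterwise function of $\bx'$, so there are positions $i,j$ with $x'_i=x'_j$ and $x_i\ne x_j$.

Let $\by=(\boldsymbol u,\bx')$, where $\boldsymbol u$ is $\bx$ with position $i$ flipped. Now $\bx'$ is a letterwise function of $\by$, while $\bx$ is not, since $y_i=y_j$. The two words have the same empirical entropy, so $\hat I(\bx';\by)>\hat I(\bx;\by)$. The decoder therefore errs on $\by$, and $W_p(\by|\bx)=2^{-n}p(1-p)^{n-1}$.

(b) If $I_Q(X;X')=D(Q\|P\times P)\le2R$, Pinsker's inequality gives $Q\{X\ne X'\}\ge\frac12-\sqrt R$. Since $Z(0,1)=2\sqrt{p(1-p)}$, the bound on $\EB(R)$ follows, and Lemma \ref{L1} gives the rest.

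(c) Let $m'=m+1\bmod M$. The output $(\bx_m,\bx_{m'})$ has probability $(\frac{1-p}2)^n$ when $m$ is sent over $W_p$, and also when $m'$ is sent over $W_p'$. Any decision on this output is wrong in at least one of these two cases. Averaging over $m$, the two error probabilities add up to at least $(\frac{1-p}2)^n$.

For $p=10^{-3}$ we have $\log\frac2{1-p}<0.695$ and $d(0,1)>2.76$. As $0.3\cdot2.76-0.04>0.78$, the last assertion follows. \qed

\subsection{Proof of Theorem \ref{T2}}

(a) By \eqref{rc} and Markov's inequality, $\en\ge\Er(R)-\epsilon$ w.h.p.\ under both decoders.

For the other direction, let $V$ attain \eqref{Er}. Let $Q$ be the law of $(X,X',Y)$, where $(X,Y)\sim P\times V$ and $X'$ is a conditionally independent copy of $X$ given $Y$. Then $Q$ is symmetric and $I_Q(X';X,Y)=I(P,V)$, so $J(Q)=\Er(R)$. By Lemma \ref{L2}(i), it suffices to show that $I_Q(X;X')\le\max\{R,2R_*\}$.

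If $I(P,V)\le R$, this is the data processing inequality. Otherwise $V$ is a local, hence global, minimizer of the convex function $D(V\|W|P)+I(P,V)$, whose value at $V$ is $F(Q)$. Using \eqref{id} at both ends,
\begin{align*}
I_Q(X;X')+\Exp_Q[d]\le F(Q)&\le D(Q^1_{Y|X}\|W|P)+I_{Q^1}(X;Y)\\
&\le F(Q^1)=I_{Q^1}(X;X')+\Exp_{Q^1}[d],
\end{align*}
where the third inequality uses $I_{Q^1}(X;Y)=I_{Q^1}(X';Y)$. By uniqueness, $Q_{XX'}=Q^1_{XX'}$, and so $I_Q(X;X')=2R_*$.

(b) By (a), we may assume $R<R_*$. Let $\sigma$ exchange the two input letters, and fix $\by$. The joint distributions with marginals $P$ and the type of $\by$ form a line segment, which $\sigma$ reflects about its midpoint. Mutual information is strictly convex on this segment and invariant under the reflection, so it increases strictly with the distance from the midpoint.

Hence, if two codewords satisfy $\hat I(\bx';\by)\ge\hat I(\bx;\by)$, then $\hat P_{\bx\by}$ lies between $\hat P_{\bx'\by}$ and $\hat P_{(\sigma\bx')\by}$. The log--likelihood is linear in the joint type, so
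\[
W(\by|\bx)\le\max\{W(\by|\bx'),\,W(\by|\sigma\bx')\}.
\]
Thus $\Pe\le U_{\mathrm{id}}+U_\sigma$ under MMI decoding, and Lemma \ref{L1} gives $\en\ge\EB(R)-\epsilon$ w.h.p. Lemmas \ref{L2}(i) and \ref{L3} give the matching upper bound and identify $\EB(R)$ with $\EML(R)$. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $W$ be positive, let $0<R<R_*$, and take $s$ from Lemma \ref{L3}. Under $Q^s$, the two codewords have equal MMI scores. We look for a small perturbation of $Q^s$ that lowers $J$ and breaks the tie in favor of the wrong codeword.

For a positive function $T$ on $\calX\times\calY$ and $q=(x,x',y,y')$ with $x\ne x'$ and $y\ne y'$, put
\[
\Delta_qT=\log\frac{T(x,y)\,T(x',y')}{T(x,y')\,T(x',y)},
\]
and let $\Delta T$ be the vector $(\Delta_qT)_q$. We regard $W$ as the function $(x,y)\mapsto W(y|x)$. The marginals $Q^s_{XY}$ and $Q^s_{X'Y}$ both equal $\sqrt{W(y|x)}\,K(x,y)$, where
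\[
K(x,y)=\sum_{x'}A_{xx'}\sqrt{W(y|x')},\qquad A_{xx'}=\frac{Q^s(x,x')}{Z(x,x')}.
\]
Moving mass from $(x,x',y')$ to $(x,x',y)$ leaves $Q_{XX'}$ unchanged, and so it preserves the relation $J=F-R$. At $Q^s$, the derivatives in this direction are
\[
\partial_qJ=-\tfrac12\Delta_qW,\qquad
\partial_q\big[I_Q(X';Y)-I_Q(X;Y)\big]=-\tfrac12\Delta_qW-\Delta_qK.
\]
The first follows from the definition of $F$, and the second from writing the bracket as $H_Q(X,Y)-H_Q(X',Y)$.

If $\Delta W$ and $\Delta K$ are linearly independent, then so are these two gradients. Some linear combination of the moves then decreases $J$ and increases the bracket. All entries of $Q^s$ are positive, so a small step in that direction gives a distribution $Q$ with $J(Q)<J(Q^s)$ to which Lemma \ref{L2}(ii) applies. Therefore,
\begin{equation}\label{crit}
\Delta W,\ \Delta K\text{ linearly independent}\quad\Longrightarrow\quad\EMMI(R)<\EML(R).
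\end{equation}

(a) With $t_y=\sqrt{W(y|1)/W(y|0)}$,
\begin{equation}\label{mob}
\frac{K(1,y)}{K(0,y)}=f(t_y),\qquad f(t)=\frac{A_{10}+A_{11}t}{A_{00}+A_{01}t}.
\end{equation}
By \eqref{stat}, $A_{01}A_{10}=Z(0,1)^{2s-2}A_{00}A_{11}$. Since $Z(0,1)<1$ and $s<1$, we have $\det A\ne0$.

Suppose that $\Delta W$ and $\Delta K$ are dependent. As $\Delta W\ne0$, we have $\Delta K=\frac\kappa2\Delta W$ for some $\kappa$. This says that $\log f(t)-\kappa\log t$ has the same value at all the points $t_y$, of which at least four are distinct. By Rolle's theorem, the equation
\[
t\det A=\kappa\,(A_{10}+A_{11}t)(A_{00}+A_{01}t)
\]
has at least three roots. Its degree is at most two, so it holds identically. Setting $t=0$ gives $\kappa=0$, and then $\det A=0$, a contradiction. Now apply \eqref{crit}.

(b) Almost every channel is positive and has distinct rows, and hence has $R_*>0$. For two indices $q,r$, the minor
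\[
\phi(W,s)=\Delta_qK\,\Delta_rW-\Delta_rK\,\Delta_qW
\]
is real--analytic in the positive channel $W$ and in $s\in\mathbb R$. It suffices to find $q,r$ with $\phi(\cdot,0)\not\equiv0$. Indeed, the positive channels form a connected, relatively open set, so then $\phi(W,0)\ne0$ for almost every $W$. For such $W$, the function $\phi(W,\cdot)$ has finitely many zeros in $[0,1]$. Each zero $s$ excludes only the rate $\frac12I_{Q^s}(X;X')$ from \eqref{crit}.

At $s=0$,
\[
K(x,y)=P(x)\sum_{x'}P(x')\frac{\sqrt{W(y|x')}}{Z(x,x')}.
\]
This remains continuous and positive at any channel $W_0$ with exactly one zero entry. Suppose that $\Delta_qK\ne0$ at such a $W_0$, for some $q$ that does not involve the zero entry. Take any $r$ that does involve it. As $W\to W_0$, we get $|\Delta_rW|\to\infty$, while the other three factors in $\phi$ have finite limits. Hence $|\phi(W,0)|\to\infty$. It remains to choose $W_0$ and $q$.

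If $|\calX|=2$, then $|\calY|\ge3$. Give $W_0$ two positive columns $y,y'$ with $t_y\ne t_{y'}$, and put the zero in a third column. At $s=0$ we have $\det A=P(0)^2P(1)^2(1-Z(0,1)^{-2})\ne0$. So the map $f$ in \eqref{mob} is injective, and $q=(1,0,y,y')$ works.

If $|\calX|\ge3$, give $W_0$ two distinct positive rows $a,b$, and put the zero in a third row. Let $\xi=Z(b,X)/Z(a,X)$ with $X\sim P$. The ratio
\[
\frac{\sum_yK(x,y)\sqrt{W_0(y|b)}}{\sum_yK(x,y)\sqrt{W_0(y|a)}}
\]
equals $\Exp[\xi]$ for $x=a$, and $1/\Exp[1/\xi]$ for $x=b$. The variable $\xi$ is below $1$ at $X=a$ and above $1$ at $X=b$, so its arithmetic and harmonic means differ. Thus rows $a$ and $b$ of $K$ are not proportional, and some $q=(a,b,y,y')$ works. \qed

\section*{Appendix A}
\subsection*{Proof of Lemma \ref{L1}}

Let $N(Q)$ count the ordered pairs $m\ne m'$ for which $(\bx_m,\sigma\bx_{m'})$ has joint type $Q$. These two words are independent and uniform on the type class, so
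\[
\Exp[N(Q)]\le M^2(n+1)^{|\calX|}e^{-nI_Q(X;X')}.
\]
Fix $\delta>0$. There are polynomially many types, so by Markov's inequality, w.h.p.,
\[
N(Q)\le e^{n(2R-I_Q(X;X')+\delta)}\quad\text{for all }Q.
\]
Being an integer, $N(Q)$ then vanishes whenever $I_Q(X;X')>2R+\delta$. Hence
\[
U_\sigma=\frac1M\sum_QN(Q)e^{-n\Exp_Q[d]}\le\sum_{Q:\ I_Q(X;X')\le2R+\delta}e^{-n(I_Q(X;X')+\Exp_Q[d]-R-\delta)},
\]
where the sums run over types with both marginals $P_n$. As $n\to\infty$ and $\delta\to0$, every limit point of the types in the last sum is feasible for $\EB(R)$. The claim follows by compactness and continuity. \qed

\section*{Appendix B}
\subsection*{Proof of Lemma \ref{L2}}

The argument is a second moment count in the manner of \cite{NAP}. We may assume that $J(Q)<\infty$. We may also assume that $I_Q(X;X')<2R$, since under \eqref{Z} we can replace $Q$ by $(1-\delta)Q+\delta Q^0$ and let $\delta\to0$.

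We first choose types $Q_n\to Q$ with both input marginals equal to $P_n$. Multiply $Q$ by $\min_xP_n(x)/P(x)$, round down to multiples of $1/n$, and add the missing mass so as to restore the marginals. In case (i), add it only at points $(x,x,y)$ with $W(y|x)>0$, which keeps $Q_n$ symmetric. In both cases, $\Exp_{Q_n}[\log W(Y|X)]\to\Exp_Q[\log W(Y|X)]$.

Let $\calS$ be the set of triples $(m,m',\by)$ with $m\ne m'$ for which $(\bx_m,\bx_{m'},\by)$ has type $Q_n$. Its size is a deterministic multiple of the number $N$ of ordered codeword pairs of type $(Q_n)_{XX'}$, and
\[
\mu:=\Exp|\calS|\doteq e^{n(2R-I_Q(X;X')+H_Q(Y|X,X'))}.
\]
By permutation invariance, the joint type of two codewords is independent of either one of them. So distinct unordered pairs make pairwise independent contributions to $N$, each at most $2$, and $\operatorname{Var}N\le2\Exp[N]$. Since $\Exp[N]\to\infty$, Chebyshev's inequality gives $|\calS|\ge\mu/2$ w.h.p.

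Given $(m,m',\by)\in\calS$, each further index $k$ has $(m,k,\by)\in\calS$ with probability $\pi\doteq e^{-nI_Q(X';X,Y)}$. Call the triple \emph{crowded} if more than $L=n(1+M\pi)$ further indices do so. By Markov's inequality, the expected number of crowded triples is at most $\mu/n$. Hence w.h.p.\ there are at most $\mu/8$ of them.

Fix a codebook with these two properties and a deterministic decoder $\hat m$; randomized decoders follow by averaging. At least half the triples in $\calS$ have $\hat m(\by)\ne m$. In case (i), this is because $\calS$ is closed under exchanging $m$ and $m'$. In case (ii), it holds for all triples once $n$ is large, because $m'$ has a strictly higher score than $m$.

So at least $\mu/8$ uncrowded triples have $\hat m(\by)\ne m$, and at most $L+1$ of them share any one pair $(m,\by)$. Therefore
\[
\Pe\ge\frac{\mu}{8(L+1)M}\,e^{n\Exp_{Q_n}[\log W(Y|X)]}
\doteq e^{-n(F(Q)-R+[R-I_Q(X';X,Y)]_+)}=e^{-nJ(Q)},
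\]
as claimed. \qed

\section*{Appendix C}
\subsection*{Proof of Lemma \ref{L3}}

Abbreviate $I_Q=I_Q(X;X')$. The map $s\mapsto I_{Q^s}$ is continuous, with values $0$ at $s=0$ and $2R_*$ at $s=1$. So it equals $2R$ at some $s\in(0,1)$. For $Q\in\calQ$ with $I_Q\le2R$,
\[
I_Q+\Exp_Q[d]=\tfrac1s\big(I_Q+s\Exp_Q[d]\big)-\big(\tfrac1s-1\big)I_Q\ge I_{Q^s}+\Exp_{Q^s}[d].
\]
Thus $Q^s_{XX'}$ attains $\EB(R)$, and \eqref{id} gives $\EB(R)=F(Q^s)-R=J(Q^s)$. By Lemmas \ref{L1} and \ref{L2}(i), this value is $\EML(R)$.

Finally, $Q^s_{XX'}\ne Q^1_{XX'}$, so \eqref{id} and the uniqueness of $Q^1_{XX'}$ give $J(Q^s)>F(Q^1)-R=J(Q^1)$. And $J(Q^1)\ge\Er(R)$, because $I_{Q^1}(X';X,Y)\ge I_{Q^1}(X';Y)=I_{Q^1}(X;Y)$. \qed

\begin{thebibliography}{99}

\bibitem{BF} A. Barg and G. D. Forney, Jr., ``Random codes: minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{CGF} G. Cocco, A. Guill\'en i F\`abregas and J. Font-Segura, ``Typical error exponents: a dual domain derivation,'' arXiv:2203.15607, 2022.

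\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{CKg} I. Csisz\'ar and J. K\"orner, ``Graph decomposition: a new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{G} V. D. Goppa, ``Nonprobabilistic mutual information without memory,'' \emph{Probl. Control Inf. Theory}, vol.~4, 1975.

\bibitem{M} N. Merhav, ``Error exponents of typical random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1708.07301.

\bibitem{MDG} A. Moeini, M. Dalai and A. Guill\'en i F\`abregas, ``The expurgated error exponent is not universally achievable,'' preprint. Cited from memory; the text was not available for comparison, and no proof here depends on it.

\bibitem{NAP} A. Nazari, A. Anastasopoulos and S. S. Pradhan, ``Error exponent for multiple-access channels: lower bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014; arXiv:1010.1303.

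\bibitem{TM} R. Tamir (Averbuch) and N. Merhav, ``The MMI decoder is asymptotically optimal for the typical random code and for the expurgated code,'' arXiv:2007.12225, July 2020.

\bibitem{TMj} R. Tamir and N. Merhav, ``Universal decoding for the typical random code and for the expurgated code,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\end{thebibliography}
\end{document}
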